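\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,microtype,enumitem}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist[itemize]{leftmargin=*,itemsep=3pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cL}{\mathcal L}
\newcommand{\WF}{\widehat W_{\F}}

\title{From Path Length to Margin:\\ A Short Proof of Muon's Frobenius Implicit Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
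On separable linear classification problems, Muon with exact orthogonalization maximizes the spectral margin. \citet{wu2026} showed that with finitely many Newton--Schulz iterations and a positive stabilizer it maximizes the Frobenius margin instead. Their proof keeps the iterates within bounded distance of an auxiliary gradient descent trajectory, and then invokes the asymptotic expansion of \citet{soudry2018}. We prove the same theorem, under the same hypotheses, in about a page and without using any earlier implicit-bias result. The argument rests on one inequality: late in training, a step of length $d$ lowers the logarithm of the loss by at least $(\gamma_{\F}-o(1))d$, where $\gamma_{\F}$ is the Frobenius max-margin. Summing this inequality identifies the limiting direction, for logistic and exponential losses at once. The argument also covers momentum, where it enlarges the known range of stepsizes and extends the result to exponential loss.
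\end{abstract}

\section{Introduction}
When a training objective can be minimized in many ways, the optimizer decides which predictor is learned. For separable linear classification with logistic or exponential loss, the parameters diverge, and this implicit bias is described by their limiting direction. That direction maximizes the Euclidean margin for gradient descent \citep{soudry2018}, and steepest descent in another norm maximizes the margin in that norm \citep{telgarsky2013,gunasekar2018}.

Muon \citep{jordan2024} is modeled on steepest descent in the spectral norm, and its idealized form does maximize the spectral margin \citep{fan2025}. The implemented method divides its input $N$ by $\norm N_{\F}+\eps$ and applies a fixed number of Newton--Schulz iterations. \citet{wu2026} discovered that this changes the bias. The update is nearly linear in small inputs, and the iterates converge in direction to the Frobenius max-margin separator.

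Their proof is a reduction to gradient descent. It bounds the nonlinear part of the update quadratically, proves that these errors are summable, and uses nonexpansiveness to compare Muon with a second trajectory. For exponential loss, the comparison starts at a late time and uses a modified loss. The direction itself is supplied by \citet[Theorem~3]{soudry2018}, an expansion of the gradient descent iterates whose proof for arbitrary datasets needs a long recursive treatment of degenerate support vectors. This expansion is much finer than the statement being proved, which suggests the following question.

\begin{tcolorbox}[colback=black!5,colframe=black!60,boxrule=0.8pt,arc=5pt]
\centering\itshape
Can the Frobenius bias of practical Muon be read off from its own descent inequality?
\end{tcolorbox}

It can. We compare the length of the optimization path with the decrease of the logarithm of the loss, as in the margin analyses of boosting and steepest descent \citep{telgarsky2013,gunasekar2018}. This comparison needs only that the steps vanish and that their angle with the negative gradient tends to zero, at no particular rate. A related principle appears in continuous time in \citet{gronich2026}. We make two contributions.
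\begin{itemize}
\item We give a self-contained proof of the main theorem of \citet{wu2026}, for both losses, every initialization, and the original stepsize conditions. It uses the singular value decomposition, Taylor's formula, and a telescoping sum (Section~\ref{sec:main}).
\item We show that, for any constant stepsize and any momentum coefficients, the Frobenius direction is selected whenever the loss tends to zero. This gives their momentum corollary under a weaker stepsize condition, together with a version for exponential loss (Section~\ref{sec:momentum}).
\end{itemize}

\section{Preliminary}
We work in the setting of \citet{wu2026}, which we recall in full.

\subsection{Notation}
On $\R^{d_1\times d_2}$ we use the inner product $\ip AB=\operatorname{tr}(A^\top B)$. From now on, $\norm\cdot$ without a subscript is the Frobenius norm. Hessians are linear operators on this space, with operator norm $\norm\cdot_{\op}$. We write $a_t\sim b_t$ when $a_t/b_t\to1$. If $p$ is an odd polynomial and $N=U\Sigma V^\top$ is a singular value decomposition (SVD), we set $\mathcal P_K(N)=Up^{\circ K}(\Sigma)V^\top$, where the $K$-fold composition $p^{\circ K}$ acts on each singular value.

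\subsection{Problem setting and implicit bias}
Given examples $X_i\in\R^{d_1\times d_2}$ with labels $y_i\in\{-1,+1\}$, put $A_i=y_iX_i$, $R=\max_i\norm{A_i}$, and
\[
\cL(W)=\frac1n\sum_{i=1}^n\ell(\ip{A_i}W).
\]
Here $\ell$ is the logistic loss $\log(1+e^{-z})$ or the exponential loss $e^{-z}$. Both satisfy
\begin{equation}\label{eq:scalar}
0<\ell''\le-\ell',\qquad\text{and}\qquad
\ell(z)\sim|\ell'(z)|\sim e^{-z}\quad\text{as }z\to\infty.
\end{equation}
The logistic loss also satisfies $\ell''\le1/4$.

\begin{assumption}[Separable data]\label{ass:sep}
Some $U$ with $\norm U=1$ has $\min_i\ip{A_i}U\ge\gamma>0$.
\end{assumption}

The closed convex set
\[
\mathcal C=\{W:\ip{A_i}W\ge1\text{ for all }i\}
\]
contains $U/\gamma$, so it has a unique point $\WF$ of least norm. This is the Frobenius hard-margin separator, and the Frobenius max-margin is $\gamma_{\F}=1/\norm{\WF}\ge\gamma$.

\subsection{Practical Muon}
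Fix a stepsize $\eta>0$, a stabilizer $\eps>0$, a finite iteration count $K$, and momentum coefficients $\beta\in[0,1)$ and $\kappa\in[0,1]$. From any $W_0$, with $M_{-1}=0$ and $G_t=\nabla\cL(W_t)$, practical Muon computes
\begin{equation}\label{eq:muon}
\begin{aligned}
M_t&=\beta M_{t-1}+(1-\beta)G_t,&\qquad N_t&=\kappa M_t+(1-\kappa)G_t,\\
D_t&=\eta\,\mathcal P_K\!\left(\frac{N_t}{\norm{N_t}+\eps}\right),&W_{t+1}&=W_t-D_t.
\end{aligned}
\end{equation}
When $\beta=0$ we have $N_t=G_t$. We abbreviate $\cL_t=\cL(W_t)$.

\begin{assumption}[Positive polynomial map]\label{ass:poly}
The odd polynomial $p$ satisfies $(p^{\circ K})'(0)>0$ and $p^{\circ K}>0$ on $(0,1]$.
\end{assumption}

Equivalently, the polynomial $\varphi(s)=p^{\circ K}(s)/s$ is positive on $[0,1]$. We use the positive constants
\[
l_K=\min_{[0,1]}\varphi,\qquad u_K=\max_{[0,1]}\varphi,\qquad
\alpha=\frac{\eta\varphi(0)}\eps,\qquad B=\frac{R^2e^{\eta Ru_K}}\gamma.
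\]

\section{Frobenius Max-Margin Bias by Path Length}\label{sec:main}
This section states the theorem and the two elementary estimates behind it. The complete proof, including both estimates, is Appendix~\ref{app:main}.

\subsection{Frobenius Max-Margin without Momentum}
The following is the main theorem of \citet[Section~3.1]{wu2026}.

\begin{theorem}[Frobenius max-margin bias]\label{thm:main}
Let Assumptions~\ref{ass:sep} and~\ref{ass:poly} hold, and run \eqref{eq:muon} with $\beta=0$ from any $W_0$. Suppose that either
\begin{enumerate}[label=(\roman*),nosep]
\item the loss is logistic and $\eta\le4\eps/(R^2u_K)$, or
\item the loss is exponential and $\eta R^2u_Ke^{\eta Ru_K}\le\gamma$.
\end{enumerate}
Then
\begin{equation}\label{eq:bias}
\lim_{t\to\infty}\cL(W_t)=0,\qquad
\lim_{t\to\infty}\frac{W_t}{\norm{W_t}}=\frac{\WF}{\norm{\WF}}.
\end{equation}
\end{theorem}

Table~\ref{tab:compare} compares the ingredients of the two proofs.

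\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}. Both start from a descent inequality.}\label{tab:compare}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Ingredient & \citet{wu2026} & This paper\\
\midrule
Linearization error & Quadratic and summable & $o(\norm{G_t})$, by continuity\\
Auxiliary trajectory & Gradient descent, via nonexpansiveness & None\\
Auxiliary loss & Smooth extension of $e^{-z}$ & None\\
The two losses & Separate proofs & One proof\\
Source of the limiting direction & \citet[Theorem~3]{soudry2018} & Definition of $\WF$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof Outline of Theorem~\ref{thm:main}}
Both lemmas below hold under Assumptions~\ref{ass:sep} and~\ref{ass:poly} for every run of \eqref{eq:muon}. The first expresses that Muon multiplies the singular values of its input by positive factors, which become equal as the input vanishes.

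\begin{lemma}[The Muon step]\label{lem:step}
With $\lambda_t=\eta/(\norm{N_t}+\eps)$,
\begin{equation}\label{eq:step}
l_K\lambda_t\norm{N_t}\le\norm{D_t}\le u_K\lambda_t\norm{N_t}\le\eta u_K,
\qquad \norm{D_t}^2\le u_K\lambda_t\ip{N_t}{D_t}.
\end{equation}
If $D_t\to0$, then $N_t\to0$ and $D_t=\alpha N_t+o(\norm{N_t})$.
\end{lemma}

The second bounds the gradient from below and the curvature from above. Let $H_t$ be the maximum of $\norm{\nabla^2\cL}_{\op}$ on the segment from $W_t$ to $W_{t+1}$, and let $Q(W)=\frac1n\sum_i|\ell'(\ip{A_i}W)|$.

\begin{lemma}[Gradient and curvature]\label{lem:loss}
We have $\norm{G_t}\ge\gamma_{\F}Q(W_t)>0$ and $H_t\le B\norm{G_t}$. For logistic loss, also $H_t\le R^2/4$.
\end{lemma}

\paragraph{Proof sketch of Theorem~\ref{thm:main}.}
Either stepsize condition gives enough descent to force $D_t\to0$. The steps then align with the gradient, and $\tau_t=\log(1/\cL_t)$ tends to infinity with
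\[
\tau_{t+1}-\tau_t\ge(\gamma_{\F}-o(1))\norm{W_{t+1}-W_t}.
\]
Summing gives $\norm{W_t}\le(\norm{\WF}+o(1))\tau_t$. Every margin is at least $\tau_t-O(1)$, because no example contributes more than the whole loss. Thus each cluster point of $W_t/\tau_t$ lies in $\mathcal C$ and has norm at most $\norm{\WF}$, so it equals $\WF$.

\begin{remark}
Our proof uses only that $\varphi$ is continuous and positive on $[0,1]$. The longer argument of \citet{wu2026} yields two by-products that are not part of the theorem: bounded distance from gradient descent, and the expansion $W_t=\WF\log t+O(\log\log t)$. We do not reprove these.
\end{remark}

\section{Momentum and General Stepsizes}\label{sec:momentum}
In the proof of Theorem~\ref{thm:main}, the stepsize condition serves only to make the steps vanish. The same is true with momentum. The results of this section are proved in Appendix~\ref{app:momentum}, and Theorem~\ref{thm:main} does not depend on them.

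\begin{theorem}[Loss convergence determines the direction]\label{thm:general}
Let Assumptions~\ref{ass:sep} and~\ref{ass:poly} hold, and run \eqref{eq:muon} with either loss and any $\eta>0$, $\beta\in[0,1)$, $\kappa\in[0,1]$, and $W_0$. Then $D_t\to0$ if and only if $\cL_t\to0$, and in that case \eqref{eq:bias} holds.
\end{theorem}

Hence no choice of constant stepsize and momentum can drive the loss to zero while selecting a different direction. Descent estimates turn this into explicit sufficient conditions.

\begin{corollary}[Frobenius max-margin bias with momentum]\label{cor:momentum}
In the setting of Theorem~\ref{thm:general}, \eqref{eq:bias} holds in each of the following cases:
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item the loss is logistic and $\eta R^2u_K\bigl(1+\frac{2\kappa\beta}{1-\beta}\bigr)<8\eps$;
\item the loss is logistic or exponential and $\eta R^2u_Ke^{\eta Ru_K}\le(1-\beta)\gamma\,l_K/(4u_K)$.
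\end{enumerate}
\end{corollary}

The momentum corollary of \citet{wu2026} concerns logistic loss and requires the left side of (i) to be at most $4\eps\cdot\frac{l_K}{u_K}\cdot\frac\eps{R+\eps}$. Part (i) therefore contains it and raises the stepsize threshold by a factor of $2(u_K/l_K)(1+R/\eps)$. The condition in part (ii) does not involve $\eps$.

\section{Related Work}
\subsection{Implicit bias of optimization}
\citet{soudry2018} determine the direction of gradient descent through an expansion of its iterates. A different approach plays a margin bound obtained from the loss against a norm bound obtained from the steps. It is used for boosting by \citet{telgarsky2013} and for exact steepest descent by \citet{gunasekar2018}. Steps~2 and~3 of our proof are an inexact version of that argument, and we claim no novelty for the underlying idea.

For homogeneous networks, \citet{wang2021} obtain a Euclidean bias for adaptive methods whose stability constant eventually dominates the preconditioner. \citet{gronich2026} show that flows which only asymptotically follow steepest descent retain its margin stationarity. Their results for momentum methods assume directional convergence, and their Muon uses exact orthogonalization. For linear models, \citet{wang2022} establish the Euclidean bias of gradient descent with momentum and of stabilized Adam. \citet{fan2026} quantify when Adam with a small stabilizer changes from one geometry to the other. The proxy $Q$, and the idea of measuring the momentum error on the scale of the gradient, appear in \citet{zhang2024} and \citet{fan2025}.

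\subsection{Muon with finite Newton--Schulz iterations}
Theorem~\ref{thm:main}, and the observation that the stabilized update is asymptotically linear, are due to \citet{wu2026}. Our two lemmas and Step~1 are condensed forms of estimates in their paper, proved again here. The simplification lies in everything that follows the descent estimate. Their results on zero stabilization and on growing iteration counts are separate, and we do not treat them.

For the quintic polynomial and globally smooth objectives, \citet{li2026} prove inequalities like \eqref{eq:step} and show that the gradients vanish under a stepsize bound that is linear in $\eps$. Our proof of Corollary~\ref{cor:momentum}(i) uses a potential of the same form as theirs, with a different weight.

\section{Conclusion}
The Frobenius bias of practical Muon follows from comparing its path length with the logarithm of its loss. Because the comparison tolerates any vanishing relative error, the Newton--Schulz nonlinearity, the logistic tail, and the momentum lag can all be handled without convergence rates. Our analysis is limited to full-batch linear classification. Within that setting, it leaves open exactly which stepsizes drive the loss to zero.

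\newpage
\appendix
\section*{Contents of the Appendix}
\begin{itemize}[nosep]
\item Appendix~\ref{app:main} is the entire proof of Theorem~\ref{thm:main}.
\item Appendix~\ref{app:momentum} proves the extensions in Section~\ref{sec:momentum}.
\end{itemize}

\section{Proof of Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Write the SVD as $N_t=\sum_j\sigma_jE_j$, with orthonormal rank-one matrices $E_j$. Then
\[
D_t=\sum_j\lambda_t\varphi(s_j)\,\sigma_jE_j,\qquad s_j=\frac{\sigma_j}{\norm{N_t}+\eps}\in[0,1].
\]
Since $l_K\le\varphi(s_j)\le u_K$, the inequalities \eqref{eq:step} follow by comparing coordinates. If $D_t\to0$, the first of them gives $\norm{N_t}/(\norm{N_t}+\eps)\to0$. Hence $N_t\to0$ and $\max_js_j\to0$, so the factors $\lambda_t\varphi(s_j)$ tend to $\alpha$ uniformly in $j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loss}}
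\begin{proof}
Since $\ell'<0$ and $\ip{A_i}{\WF}\ge1$, we have $\norm{G_t}\norm{\WF}\ge\ip{-G_t}{\WF}\ge Q(W_t)$. By \eqref{eq:scalar}, $\ell''\le|\ell'|$, so $\log|\ell'|$ is $1$-Lipschitz. A point $Z$ of the segment has $\norm{Z-W_t}\le\eta u_K$, and therefore
\[
\norm{\nabla^2\cL(Z)}_{\op}\le\frac{R^2}n\sum_i\ell''(\ip{A_i}Z)\le R^2Q(Z)\le R^2e^{\eta Ru_K}Q(W_t)\le B\norm{G_t}.
\]
For logistic loss, the second expression is also at most $R^2/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
\begin{proof}
Taylor's formula gives
\begin{equation}\label{eq:taylor}
\cL_t-\cL_{t+1}\ge\ip{G_t}{D_t}-\tfrac12H_t\norm{D_t}^2.
\end{equation}

\emph{Step 1: the steps vanish.}
By Lemma~\ref{lem:loss}, $\eta u_KH_t\le\eps$ in case (i), and $\eta u_KH_t\le\norm{G_t}$ in case (ii). As $N_t=G_t$, both cases give $u_K\lambda_tH_t\le1$. Using the last inequality of \eqref{eq:step} twice in \eqref{eq:taylor}, we get
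\[
\cL_t-\cL_{t+1}\ge\tfrac12\ip{G_t}{D_t}\ge\frac{\eps}{2\eta u_K}\norm{D_t}^2.
\]
The loss is nonnegative, so $D_t\to0$. Lemma~\ref{lem:step} now gives
\begin{equation}\label{eq:aligned}
G_t\to0,\qquad D_t=\alpha G_t+o(\norm{G_t}).
\end{equation}

\emph{Step 2: the decrease of $\log\cL$ bounds the length of each step.}
By Lemma~\ref{lem:loss}, $Q(W_t)\to0$. Since $|\ell'|$ is positive and decreasing, every margin $\ip{A_i}{W_t}$ tends to infinity, and \eqref{eq:scalar} yields
\begin{equation}\label{eq:tail}
\cL_t\sim Q(W_t)\sim\frac1n\sum_ie^{-\ip{A_i}{W_t}}\longrightarrow0.
\end{equation}
Thus $\tau_t=\log(1/\cL_t)\to\infty$. By \eqref{eq:aligned}, $\ip{G_t}{D_t}\sim\norm{G_t}\norm{D_t}$, while $H_t\norm{D_t}^2\le B\norm{G_t}\norm{D_t}^2=o(\norm{G_t}\norm{D_t})$. Applying in turn $-\log x\ge1-x$, then \eqref{eq:taylor}, then Lemma~\ref{lem:loss} with \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:key}
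\tau_{t+1}-\tau_t\ \ge\ \frac{\cL_t-\cL_{t+1}}{\cL_t}\ \ge\ (1-o(1))\frac{\norm{G_t}}{\cL_t}\norm{D_t}\ \ge\ (\gamma_{\F}-o(1))\norm{D_t}.
\end{equation}

\emph{Step 3: summation.}
Fix $0<c<\gamma_{\F}$. By \eqref{eq:key} and the triangle inequality, there is a $T$ such that $c\norm{W_t-W_T}\le\tau_t-\tau_T$ for all $t\ge T$. Divide by $\tau_t$, let $t\to\infty$, and then let $c\uparrow\gamma_{\F}$. This gives
\[
\limsup_{t\to\infty}\frac{\norm{W_t}}{\tau_t}\le\frac1{\gamma_{\F}}=\norm{\WF}.
\]
By \eqref{eq:tail}, for large $t$ and every $i$ we have $e^{-\ip{A_i}{W_t}}\le2n\cL_t$, that is, $\ip{A_i}{W_t}\ge\tau_t-\log(2n)$. So $W_t/\tau_t$ is bounded for large $t$, and each of its cluster points lies in $\mathcal C$ and has norm at most $\norm{\WF}$. The only such point is $\WF$. Hence $W_t/\tau_t\to\WF\ne0$, which together with \eqref{eq:tail} proves \eqref{eq:bias}.
\end{proof}

\section{Proof of Section~\ref{sec:momentum}}\label{app:momentum}
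Steps~2 and~3 above use the hypotheses on $\beta$ and $\eta$ only through \eqref{eq:aligned}. Therefore \eqref{eq:aligned} implies \eqref{eq:bias} for every run of \eqref{eq:muon}.

\subsection{Auxiliary lemma}
Define the momentum lag $x_t=\norm{M_{t-1}-G_t}$ and the relative lag $\rho_t=x_t/\norm{G_t}$. Since $M_t-G_t=\beta(M_{t-1}-G_t)$ and $\norm{G_{t+1}-G_t}\le H_t\norm{D_t}$,
\begin{equation}\label{eq:lag}
\norm{N_t-G_t}=\kappa\beta x_t\le\rho_t\norm{G_t},\qquad x_{t+1}\le\beta x_t+H_t\norm{D_t}.
\end{equation}

\begin{lemma}[Relative momentum lag]\label{lem:lag}
If $B\norm{D_t}\le\delta<1-\beta$ for all large $t$, then $\limsup_t\rho_t\le\delta/(1-\beta-\delta)$.
\end{lemma}
\begin{proof}
For large $t$, Lemma~\ref{lem:loss} gives $H_t\norm{D_t}\le\delta\norm{G_t}$, so $\norm{G_{t+1}}\ge(1-\delta)\norm{G_t}$. By \eqref{eq:lag},
\[
\rho_{t+1}\le\frac{\beta\rho_t+\delta}{1-\delta}.
\]
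The right side is an affine function of $\rho_t$ with slope in $[0,1)$ and fixed point $\delta/(1-\beta-\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
If $\cL_t\to0$, all margins tend to infinity, so $G_t\to0$. Then $M_t\to0$ and $N_t\to0$, and \eqref{eq:step} gives $D_t\to0$.

Conversely, suppose $D_t\to0$. Lemma~\ref{lem:lag} applies with every small $\delta>0$, so $\rho_t\to0$ and $N_t=G_t+o(\norm{G_t})$. By Lemma~\ref{lem:step}, $N_t\to0$ and $D_t=\alpha N_t+o(\norm{N_t})$. These relations give \eqref{eq:aligned}, and hence \eqref{eq:bias}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:momentum}}
\begin{proof}
By Theorem~\ref{thm:general}, it suffices to show $D_t\to0$.

(i) Put $H=R^2/4$, so that $H_t\le H$. From \eqref{eq:taylor}, \eqref{eq:step}, and \eqref{eq:lag},
\[
\cL_t-\cL_{t+1}\ge\Bigl(\frac\eps{\eta u_K}-\frac H2\Bigr)\norm{D_t}^2-\kappa\beta x_t\norm{D_t}.
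\]
With $h=H\norm{D_t}$, the recursion in \eqref{eq:lag} gives
\[
x_t^2-x_{t+1}^2\ge x_t^2-(\beta x_t+h)^2
=2x_th-\frac{2h^2}{1-\beta}+\frac{1+\beta}{1-\beta}\bigl((1-\beta)x_t-h\bigr)^2.
\]
Drop the last term, multiply by $\kappa\beta/(2H)$, and add the result to the previous inequality. The cross terms cancel, so the nonnegative potential $V_t=\cL_t+\kappa\beta x_t^2/(2H)$ satisfies
\[
V_t-V_{t+1}\ge\left[\frac\eps{\eta u_K}-\frac{R^2}8\Bigl(1+\frac{2\kappa\beta}{1-\beta}\Bigr)\right]\norm{D_t}^2.
\]
The bracket is positive by hypothesis, and thus $D_t\to0$.

(ii) Put $c=l_K/u_K\le1$ and $\delta=c(1-\beta)/4$. The hypothesis gives $B\norm{D_t}\le B\eta u_K\le\delta$, so $\limsup_t\rho_t\le c/3$ by Lemma~\ref{lem:lag}. The first and last inequalities of \eqref{eq:step} give $\ip{N_t}{D_t}\ge c\norm{N_t}\norm{D_t}$. Together with \eqref{eq:taylor}, \eqref{eq:lag}, and $H_t\norm{D_t}\le\delta\norm{G_t}$, this yields
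\[
\cL_t-\cL_{t+1}\ge\Bigl(c-2\rho_t-\frac\delta2\Bigr)\norm{G_t}\norm{D_t}.
\]
The coefficient has lower limit at least $c-2c/3-c/8>0$, so $\norm{G_t}\norm{D_t}\to0$. For large $t$ we also have $\norm{D_t}\le\eta u_K\norm{N_t}/\eps\le2\eta u_K\norm{G_t}/\eps$. Hence $\norm{D_t}^2\to0$.
\end{proof}

\end{document}
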